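# Non-negative super-resolution without separation: optimal error bounds and the number of recovered spikes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-negative measure with $k$ atoms in $[0,1]^d$ is convolved with a kernel of width $\sigma$, sampled, and corrupted by random noise. We fit the data in $\ell_1$ or $\ell_2$ over all non-negative measures of bounded mass. We show that the fit is as accurate as a linear regression with $O(k+\sigma^{-d})$ unknowns, however the sources are clustered. If the mass bound is tight, this number becomes $O(k\log(2+\sigma^{-d}/k))$, which is minimax optimal. The same quantities bound the expected number of spikes in the sparsest solution. The constants depend only on $d$, and the kernel may be the Gaussian, the Airy pattern, or any other kernel generated by an even log-concave pupil function. We require aliasing and truncation errors below the noise level and, for the $\ell_1$ fit, sufficient oversampling. The main step is geometric: up to any fixed relative accuracy, the images of all possible errors lie in one linear space of dimension $O(k+\sigma^{-d})$.

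## 1 Problem setup

Let $I=[0,1]^d$ and let
$$x=\sum_{i=1}^k a_i\delta_{t_i},\qquad a_i\ge 0,$$
be an unknown signal with $k\ge1$ distinct source locations $T=\{t_1,\dots,t_k\}\subset I$. We observe its convolution with a known kernel $\phi$ at points $s_1,\dots,s_m$ of a grid $h\mathbb Z^d$:
$$y_j=(\phi*x)(s_j)+w_j,\qquad\text{or}\qquad y=\Phi x+w. \tag{1}$$

In incoherent imaging, the kernel is the squared Fourier transform of a pupil function $p$:
$$\phi(t)=\Big(\int_{\mathbb R^d}p(\omega)e^{i\omega\cdot t}\,d\omega\Big)^2. \tag{2}$$
Throughout, $p$ is an even log-concave probability density with covariance $\sigma^{-2}\mathrm{Id}$. A Gaussian $p$ gives $\phi(t)=e^{-|t|^2/\sigma^2}$. The uniform density on a disc gives the Airy pattern, and that on a cube gives the Fejér kernel.

Given $\Pi\ge\|x\|_{TV}$, we estimate $x$ by solving one of the following convex problems over measures on $I$:
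$$\min_{x'\ge0}\|y-\Phi x'\|_1\quad\text{subject to}\quad\|x'\|_{TV}\le\Pi, \tag{3}$$
$$\min_{x'\ge0}\|y-\Phi x'\|_2\quad\text{subject to}\quad\|x'\|_{TV}\le\Pi. \tag{4}$$
Neither problem uses $k$.

Chrétien, Thompson and Toader [1] studied (3) for the Gaussian kernel on the line, by applying the implicit function theorem to its dual. Their bounds hold for small noise and contain explicit factors that grow with $m$. They leave open the correct dependence on $m$, the role of the separation between sources, and the extension to other kernels. We address all three questions for random noise, in every dimension.

Below, $c$ and $C$ are positive constants that depend only on $d$, and $A\asymp B$ means $cB\le A\le CB$. For a function, $\|\cdot\|$ is the $L^2$ norm over the whole space. For a bounded set $K$, we write $N(K)$ for the number of resolution cells $\sigma(l+[0,1)^d)$, $l\in\mathbb Z^d$, that meet $K$. We set $N=N(I)\asymp1+\sigma^{-d}$.

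### 1.1 Motivation: the cone of errors

If $\hat x\ge0$, then the error $\nu=\hat x-x$ can be negative only on $T$. Such measures form a convex cone, and the amount of noise that the fit can absorb is governed by the size of the image of this cone under $\nu\mapsto\phi*\nu$.

For separated sources, a dual certificate confines $\nu$ near $T$, where it looks like a change in $k$ weights and $k$ locations. For clustered sources there can be severe cancellation. A finite difference of order $2k$ and step $\Delta$ has only $k$ negative atoms, yet its image is smaller than its total variation by a factor of order $\Delta^{2k}$. Approximations whose error is proportional to $\|\nu\|_{TV}$ say nothing about such measures. Keeping all moments up to order $2k$ avoids this difficulty, but it uses about $k^d$ parameters. We show that $O(k)$ parameters are enough.

### 1.2 Contributions

- The images of all errors lie, up to relative accuracy $2^{-n}$, in a linear space of dimension $C(k+Nn^d)$ (Theorem 2).
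- The squared $L^2$ error of the fitted image is at most $C\eta^2h^dD$, where $\eta$ is the noise level (Theorems 4 and 5). Here $D\le k+2N$ always, and $D=k\log(2+N/k)$ when $\Pi=\|x\|_{TV}$. No estimator improves on the latter bound (Proposition 7).
- The expected number of spikes in the sparsest solution is at most $CD$ (Theorem 6).

None of these bounds involves the separation of the sources or their smallest weight.

### 1.3 Comparison with previous work

#### 1.3.1 Separated sources

The theory started in [2] assumes a minimum separation. Under this assumption, Tang, Bhaskar and Recht [3] obtain near-minimax rates for Fourier data, and Butucea et al. [4] obtain prediction bounds for general dictionaries. Bernstein and Fernandez-Granda [5] treat Gaussian samples with bounded noise or isolated outliers. They also ask how additional samples improve the accuracy.

#### 1.3.2 Non-negative sources

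Schiebinger, Robeva and Recht [6] prove exact recovery without separation on the line. They list noise, higher dimensions and other kernels as open directions. Stability under bounded noise was proved in [7, 8, 9] using Chebyshev systems. In several dimensions that method requires a kernel that factorises, which excludes the Airy pattern. Morgenshtern and Candès [10] bound worst-case noise amplification on a grid, and [11, 12] study the support of the solution for a collapsing cluster at small noise. These works do not determine the statistical error in terms of $k$ and $m$.

#### 1.3.3 Maximum likelihood for Gaussian mixtures

The closest results concern a related model, in which a mixing measure is fitted to $n$ independent draws from a Gaussian mixture. Saha and Guntuboyina [13] prove the squared Hellinger rate $k/n$ up to powers of $\log n$. For a fixed finitely supported truth and $n\to\infty$, Zhang and Volgushev [14] remove the logarithms, and Han, Shen and Wu [15] show that the number of fitted atoms is bounded in probability. Doss et al. [16] obtain uniform rates for estimators that know $k$, with constants depending on $k$. Our bounds are for the regression model (1). They are uniform in the signal, sharp in $k$, and not restricted to Gaussian kernels.

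#### 1.3.4 Origin of the techniques

Our dual certificate is the projection function of MUSIC, which was used as a certificate in [17]. Lemma 10 is an analytic counterpart of Lech's inequality [18], which implies that cubing an ideal multiplies its colength by a bounded factor. Its proof uses a functional form of Macbeath regions [19]. Lemma 11 uses Wiener's argument for non-negative Fourier coefficients (see [20]). Counting parameters through Stein's identity is the method of [21]; see [22] for its use off the grid.

### 1.4 Plan of the paper

Section 2 states the geometric result and Section 3 its statistical consequences. Section 4 contains the main proofs, and Section 5 concludes. Two propositions with more standard proofs are established in the appendices.

## 2 Bound on the dimension of the cone of errors

The result of this section involves neither noise nor samples.

**Definition 1 (Cone of errors).** For a finite set $T\subset\mathbb R^d$ and a bounded Borel set $K\subset\mathbb R^d$, let $\mathcal C(T,K)$ be the set of finite signed measures that are concentrated on $T\cup K$ and non-negative outside $T$.

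**Theorem 2 (Dimension of the cone of errors).** *For all such $T$ and $K$ and every integer $n\ge1$, there is a linear space $V_n\subset L^2(\mathbb R^d)$ with*
$$\dim V_n\le C\big(|T|+N(K)\,n^d\big)$$
*such that*
$$\operatorname{dist}(\phi*\nu,V_n)\le2^{-n}\|\phi*\nu\|\qquad\text{for all }\nu\in\mathcal C(T,K). \tag{5}$$

The error in (5) is relative to the image itself, so the bound survives any amount of cancellation in $\nu$. The term $|T|$ does not grow with the accuracy. It is also necessary, because the cone contains every signed measure on $T$.

The proof is given in Section 4.1. We represent $\phi*\nu$ by a tensor $\int\kappa_t\otimes\kappa_t\otimes\kappa_t\,d\nu(t)$. Projecting the sources out of the first two factors removes the negative part of $\nu$ and leaves a square. There is then no cancellation, and the third factor can be replaced by a Taylor polynomial. It remains to show that three projections of corank $r$ nearly annihilate only $O(r)$ dimensions of such tensors. This is where log-concavity is used.

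## 3 Bounds on the error and the number of spikes in terms of the noise $w$

We assume that the $w_j$ are independent and that, for some $\eta>0$,
$$\max\{\mathbb P(w_j\ge u),\ \mathbb P(w_j\le-u)\}\le\frac12-\frac{u}{4\eta},\qquad 0<u\le\eta. \tag{6}$$
This holds for $\mathcal N(0,\eta^2)$ noise and for Cauchy noise of scale $\eta$. It also holds if each Gaussian error is replaced, with probability $1/4$, by an arbitrary symmetric outlier.

**Definition 3 (Adequate sampling).** For an oversampling factor $\Lambda\ge1$, write $\phi=\phi_{\rm lo}+\phi_{\rm hi}$, where $\phi_{\rm lo}$ keeps the frequencies with $|\omega|_\infty\le\pi/(h\Lambda^{1/d})$. Define the aliasing and truncation errors by
$$\zeta_1^2=\sup_{t\in\mathbb R^d}\sum_{s\in h\mathbb Z^d}\phi_{\rm hi}(s-t)^2,\qquad \zeta_2^2=\sup_{t\in I}\sum_{s\in h\mathbb Z^d\setminus\{s_1,\dots,s_m\}}\phi(s-t)^2 .$$
The samples are *$\Lambda$-adequate* if $\Pi(\sqrt m\,\zeta_1+\zeta_2)\le\eta$.

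This condition does not involve $T$. If $p$ has compact support, then $\zeta_1=0$ once the sampling density is $\Lambda$ times the Nyquist density, and $\zeta_2\to0$ as the sampling window grows. For the Gaussian, put $L=\sqrt{\log(2+m\Pi/\eta)}$. It suffices that $\sigma/h\ge C\Lambda^{1/d}L$ and that all grid points within distance $C\sigma L$ of $I$ are sampled.

Our bounds are expressed through
$$D=\bar k\log\Big(2+\frac N{\bar k}\Big),\qquad \bar k=k+\min\Big\{N,\ \frac{\Pi-\|x\|_{TV}}{\eta}\Big(\frac\sigma h\Big)^{d/2}\Big\}. \tag{7}$$
The second entry of the minimum counts how many spikes at the noise level fit into the slack of the mass constraint. We always have $\log 2\le D\le k+2N$. If the slack allows at most $k$ such spikes, then $D\asymp k\log(2+N/k)$.

**Theorem 4 (Error of the $\ell_1$ fit).** *Assume (6). Let $D'\ge D$, and let the samples be $\Lambda$-adequate with $\Lambda\ge CD'$. With probability at least $1-e^{-D'}$, every feasible $\hat x$ whose objective value in (3) is within $\eta D'$ of the minimum satisfies*
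$$\|\phi*(\hat x-x)\|^2\le C\eta^2h^dD'.$$

Since $h^{-d}$ is the number of samples per unit volume, the error decreases as $m^{-1/2}$ on a given window. The theorem also allows the solver to stop early. For least squares, no oversampling is needed.

**Theorem 5 (Error of the least squares fit).** *Let $w\sim\mathcal N(0,\eta^2\mathrm{Id})$ and let the samples be $1$-adequate. Then any solution $\hat x$ of (4) satisfies*
$$\mathbb E\|\phi*(\hat x-x)\|^2\le C\eta^2h^dD.$$

Carathéodory's theorem gives a solution with at most $m+1$ spikes. The next result replaces $m$ by $D$.

**Theorem 6 (Number of recovered spikes).** *Let $w\sim\mathcal N(0,\eta^2\mathrm{Id})$. Consider either (4) with $1$-adequate samples, or (3) with $\Lambda$-adequate samples and $\Lambda\ge C(D+\log m)$. If $\hat k$ is the smallest number of atoms of a solution, then*
$$\mathbb E\,\hat k\le CD.$$

In particular, if the field of view spans a bounded number of resolution cells, the sparsest solution has $O(k)$ spikes on average, whatever the arrangement of the sources.

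**Proposition 7 (Optimality).** *Let $k\ge2$ and $w\sim\mathcal N(0,\eta^2\mathrm{Id})$. Suppose that the samples are $\Lambda$-adequate for some $\Lambda\ge1$, and that $\Pi\ge C_{k,\phi}\,\eta h^{d/2}$, where $C_{k,\phi}$ depends only on $k$ and $\phi$. For every estimator $\hat x$ there is a non-negative measure $x$ on $I$, with at most $k$ atoms and mass $\Pi$, such that*
$$\mathbb E\|\phi*(\hat x-x)\|^2\ge c\,\eta^2h^d\,k\log(2+N/k).$$

Thus, when the mass bound is tight, knowing $k$ improves the worst-case error by at most a constant factor. When $k\ge N$, this is true however loose the mass bound is.

Finally, an error bound on the image gives one on the sources.

**Proposition 8 (Locations and weights).** *Let $\hat x\ge0$ be a finite measure on $I$ and let $\varepsilon=\|\phi*(\hat x-x)\|$. Then, for all $\psi\in C^{2k}(I)$,*
$$\Big|\int\psi\,d(\hat x-x)\Big|\le C_{k,\phi}\|\psi\|_{C^{2k}}\,\varepsilon .$$
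*Suppose in addition that the sources are at least $\Delta$ apart, with $\Delta\le1$. Let $\chi_i(t)=\chi((t-t_i)/\Delta)$, where $\chi$ is a fixed smooth cut-off equal to $1$ for $|t|\le1/4$ and to $0$ for $|t|\ge1/2$. Then*
$$\Big|\int\chi_i\,d\hat x-a_i\Big|\le C_{k,\phi}\Delta^{-2k}\varepsilon,\qquad\Big|\int(t-t_i)\chi_i(t)\,d\hat x(t)\Big|\le C_{k,\phi}\Delta^{1-2k}\varepsilon .$$

### 3.1 Discussion

For the Gaussian kernel, covering arguments such as those in [13] lose a power of the logarithm of the signal-to-noise ratio, with an exponent that grows with $d$. In super-resolution this loss matters. Resolving a collinear cluster of $k$ sources requires a signal-to-noise ratio exponential in $k$ (compare [11]), so each logarithm costs a factor of $k$. In our results the signal-to-noise ratio affects which samples are adequate, but it does not enter the bounds $k+2N$ and $k\log(2+N/k)$.

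The separation appears only in Proposition 8, in the passage from the image to individual sources. We do not claim that the constant or the exponents there are optimal.

## 4 Proofs

We rescale space so that $\sigma=1$. This replaces $I$ by a cube meeting $N$ unit cells, and $h$ by $h/\sigma$. An isotropic log-concave density is at least $c$ on the ball of radius $c$ about its mean [23], and at most $Ce^{-c|\omega|}$ everywhere [24]. Define the even log-concave probability density
$$\rho(\omega)=c_0\,p(3\omega/2)^{4/3},\qquad c_0\asymp1,$$
and put $\rho_2=\rho*\rho$ and $\rho_3=\rho*\rho*\rho$. We can fix $b\in(0,1]$, depending only on $d$, such that both $W=\rho$ and $W=(p*p)^2$ satisfy
$$W\ge c\ \text{ on }[-b,b]^d,\qquad W(\omega)\le Ce^{-4b|\omega|_1}. \tag{8}$$

In the Hilbert space $H=L^2(\mathbb R^d;\mathbb C)$, consider the unit vectors
$$\kappa_t(\omega)=\sqrt{\rho(\omega)}\,e^{i\omega\cdot t}.$$
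Let $P$ be the orthogonal projection onto the span of $\{\kappa_t:t\in T\}$, and let $\kappa_t^\perp=\kappa_t-P\kappa_t$. Since $\rho$ is even, all inner products $\langle\kappa_t,\kappa_u\rangle$ are real. By the Gram–Schmidt process, so are all $\langle\kappa^\perp_t,\kappa^\perp_u\rangle$.

We partition $\mathbb R^d$ into cubes $I_l=\delta(l+[0,1)^d)$. Here $1/\delta$ is an integer depending only on $d$, large enough that $\delta\le b/4$ and that $\|\kappa_t-\kappa_u\|\le1/4$ whenever $t$ and $u$ lie in the same cube.

The following estimate will be used several times. Let $\alpha$ be a multi-index, and let $z_l$ be finitely many vectors in a Hilbert space with $\|z_l\|\le\delta^{|\alpha|}\beta_l$. For either weight $W$ in (8),
$$\Big(\int\Big\|\frac{\omega^\alpha}{\alpha!}\sum_le^{i\omega\cdot\delta l}z_l\Big\|^2W(\omega)\,d\omega\Big)^{1/2}\le C4^{-|\alpha|}\|\beta\|_2. \tag{9}$$
To see this, use $|\omega^\alpha|/\alpha!\le b^{-|\alpha|}e^{b|\omega|_1}$. The remaining weight $e^{-2b|\omega|_1}$ has a bounded periodisation over $(2\pi/\delta)\mathbb Z^d$, so Parseval's identity on one period gives (9).

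### 4.1 Proof of Theorem 2 (Dimension of the cone of errors)

For a finite signed measure $\nu$, let $\hat\nu(\omega)=\int e^{i\omega\cdot t}d\nu(t)$ and
$$X_\nu=\int\kappa_t\otimes\kappa_t\otimes\kappa_t\,d\nu(t)\in L^2(\mathbb R^{3d}).$$
Explicitly, $X_\nu=\sqrt{\rho(\omega_1)\rho(\omega_2)\rho(\omega_3)}\,\hat\nu(\omega_1+\omega_2+\omega_3)$. Therefore
$$\|X_\nu\|^2=\int|\hat\nu|^2\rho_3,\qquad\text{while}\qquad\|\phi*\nu\|^2=(2\pi)^d\int|\hat\nu|^2(p*p)^2 .$$
We need three lemmas, which are proved in Sections 4.1.1–4.1.3.

**Lemma 9 (Equivalence of norms).** *We have $\rho_3\asymp(p*p)^2$ and $\rho_2\le C\rho_3$. In particular, $\|X_\nu\|\asymp\|\phi*\nu\|$.*

**Lemma 10 (Counting dimensions).** *For every orthogonal projection $R$ of finite rank on $H$, there is a real linear space $V\subset L^2(\mathbb R^d)$ with $\dim V\le C\operatorname{rank}R$ such that, for all finite signed measures $\nu$,*
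$$\operatorname{dist}(\phi*\nu,V)\le C\big\|(\mathrm{Id}-R)^{\otimes3}X_\nu\big\| .$$

**Lemma 11 (No cancellation).** *Let $\nu\in\mathcal C(T,K)$, let $\mu\ge0$ be its restriction to the complement of $T$, and define the non-negative measure $\Gamma(dt,du)=\langle\kappa_t^\perp,\kappa_u^\perp\rangle^2\mu(dt)\mu(du)$. Then*
$$\sum_l\Gamma(I_l\times I_l)\le C\|\phi*\nu\|^2.$$

Let $\nu\in\mathcal C(T,K)$, and apply $\mathrm{Id}-P$ to the first two factors of $X_\nu$. Since $\kappa_t^\perp=0$ on $T$, the result is
$$Y=\int\kappa_t^\perp\otimes\kappa_t^\perp\otimes\kappa_t\,d\mu(t). \tag{10}$$
On each cube, expand $e^{i\omega\cdot t}$ about $t=\delta l$. This gives $Y=\sum_\alpha Y_\alpha$, where
$$Y_\alpha=\sum_l z_{l,\alpha}\otimes\frac{(i\omega)^\alpha}{\alpha!}\kappa_{\delta l},\qquad z_{l,\alpha}=\int_{I_l}(t-\delta l)^\alpha\,\kappa_t^\perp\otimes\kappa_t^\perp\,d\mu(t).$$
Because $\Gamma\ge0$,
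$$\|z_{l,\alpha}\|^2=\int_{I_l\times I_l}(t-\delta l)^\alpha(u-\delta l)^\alpha\,d\Gamma\le\delta^{2|\alpha|}\,\Gamma(I_l\times I_l).$$
By (9) and Lemma 11, it follows that $\|Y_\alpha\|\le C4^{-|\alpha|}\|\phi*\nu\|$.

Let $R$ project onto the span of the vectors $\kappa_t$ with $t\in T$ and the vectors $\omega^\alpha\kappa_{\delta l}$ with $|\alpha|<n$ and $I_l\cap K\ne\emptyset$. This projection does not depend on $\nu$, and its rank is at most $|T|+CN(K)n^d$. Its range contains that of $P$, and $(\mathrm{Id}-R)^{\otimes3}$ annihilates $Y_\alpha$ for $|\alpha|<n$. Hence
$$\|(\mathrm{Id}-R)^{\otimes3}X_\nu\|=\|(\mathrm{Id}-R)^{\otimes3}Y\|\le\sum_{|\alpha|\ge n}\|Y_\alpha\|\le C2^{-n}\|\phi*\nu\| .$$
Lemma 10 now gives (5) with an extra factor $C$. Increasing $n$ by a constant removes this factor. ∎

#### 4.1.1 Proof of Lemma 9 (Equivalence of norms)

After a change on a null set, $\rho=e^{-U}$, where $U$ is convex and finite exactly on an open convex set $O$. Fix $z\in O$ and a subgradient $\ell$ of $U$ at $z$. Put
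$$\psi(u)=U(z+u)-U(z)-\ell\cdot u\ge0 .$$
With $u_3=-u_1-u_2$, define
$$A_z(u)=\psi(u)+\psi(-u),\qquad E_z(u_1,u_2)=\psi(u_1)+\psi(u_2)+\psi(u_3),\qquad v(z)=\int e^{-A_z}.$$
These quantities do not depend on $\ell$, and $0<v(z)<\infty$. Each of $F=\psi,A_z,E_z$ is convex and vanishes at the origin, so $F(\theta u)\le\theta F(u)$ for $0<\theta\le1$.

Since $-u_1/2=(u_2+u_3)/2$, convexity gives $A_z(u_1/2)\le E_z/2$, and the same holds for $u_2$. Also $\psi(u_3)\le\frac12\psi(-2u_1)+\frac12\psi(-2u_2)$. Thus
$$A_z(u_1/2)+A_z(u_2/2)\le E_z(u_1,u_2)\le A_z(2u_1)+A_z(2u_2),$$
and consequently
$$4^{-d}v(z)^2\le\iint e^{-E_z}\le4^dv(z)^2. \tag{11}$$
It follows that $\rho_3(3z)=\rho(z)^3\iint e^{-E_z}\asymp\rho(z)^3v(z)^2$.

On the other hand, $p(\omega)\asymp\rho(2\omega/3)^{3/4}$ and $A_z(3u/4)\le\frac34A_z(u)\le A_z(u)$. Hence
$$(p*p)(3z)\asymp\rho(z)^{3/2}\int e^{-3A_z/4}\asymp\rho(z)^{3/2}v(z).$$
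Both convolutions vanish outside $3O$, which proves the first claim.

For the second claim, let $\omega=\xi+\xi'$ and let $u$ be arbitrary. The points
$$\omega_1=\frac{2\xi+u}3,\qquad\omega_2=\frac{2\xi'}3,\qquad\omega_3=\frac{\xi+\xi'-u}3$$
sum to $\omega$. Log-concavity, evenness and $\rho(0)\ge\rho(u)$ give $\prod_i\rho(\omega_i)\ge\rho(\xi)\rho(\xi')\rho(u)$. For fixed $\omega$, the map $(\xi,u)\mapsto(\omega_1,\omega_2)$ has Jacobian $(2/9)^d$. Integrating over $(\xi,u)$ yields $\rho_3(\omega)\ge(2/9)^d\rho_2(\omega)$. ∎

#### 4.1.2 Proof of Lemma 10 (Counting dimensions)

For $(\omega_1,\omega_2,\omega_3)\in O^3$, let $z$ be the mean of the three points and let $u_i=\omega_i-z$. Set
$$M(\omega_1,\omega_2,\omega_3)=\frac{\rho(\omega_1)\rho(\omega_2)\rho(\omega_3)}{\rho_3(3z)}=\frac{e^{-E_z(u_1,u_2)}}{\iint e^{-E_z}},$$
and $M=0$ outside $O^3$. For each fixed value of the sum, $M$ is a probability density in $(\omega_1,\omega_2)$. Therefore
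$$Jg=\sqrt M\;g(\omega_1+\omega_2+\omega_3)$$
defines an isometry from $L^2(3O)$ into the symmetric functions in $L^2(\mathbb R^{3d})$. Moreover, $X_\nu=J(\sqrt{\rho_3}\,\hat\nu)$.

*A set of typical triples.* Let $\theta=1/(64d)$, and define $B$ by $4^de^{-B/2}=1/32$. Let $\chi$ be the indicator of the set where $E_z((1+\theta)u)\le B$, with $u=(u_1,u_2)$. We claim that
$$\|(1-\chi)Jg\|\le\tfrac14\|g\|,\qquad\sup_{\omega_1}\iint\chi M\,d\omega_2\,d\omega_3\le C. \tag{12}$$

For the first bound, $E_z(u/2)\le E_z(u)/2$ gives
$$\int_{E_z>B}e^{-E_z}\le e^{-B/2}\int e^{-E_z/2}\le\tfrac1{32}\int e^{-E_z}.$$
Since $E_z(u)\le E_z((1+\theta)u)$, a change of variables then gives
$$\int\chi e^{-E_z}\ge(1+\theta)^{-2d}\int_{E_z\le B}e^{-E_z}\ge\tfrac{15}{16}\int e^{-E_z}.$$
This holds for every $z$, which proves the first bound.

For the second bound, take a triple with $\chi=1$. Then $\psi\le B$ on the triangle with vertices $(1+\theta)u_i$. With $\epsilon=\theta/3$, this triangle contains both
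$$u_1+\epsilon(u_2-u_1)\qquad\text{and}\qquad u_1-\epsilon(u_2-u_1)=(1+2\epsilon)u_1+\epsilon u_3.$$
We have $A_{\omega_1}(\xi)=\psi(u_1+\xi)+\psi(u_1-\xi)-2\psi(u_1)$. Hence $A_{\omega_1}(\epsilon(\omega_2-\omega_1))\le2B$, and likewise for $\omega_3$. For fixed $\omega_1$, each of $\omega_2$ and $\omega_3$ is therefore confined to a set of volume at most $\epsilon^{-d}e^{2B}v(\omega_1)$.

Next, $\pm\xi/3$ is the mean of $u_1\pm\xi$, $u_2$ and $u_3$. By convexity,
$$A_z(\xi/3)\le\tfrac13\big(A_{\omega_1}(\xi)+2E_z(u)\big)\le A_{\omega_1}(\xi)+B .$$
Thus $v(z)\ge3^{-d}e^{-B}v(\omega_1)$, and (11) gives $M\le Cv(\omega_1)^{-2}$. Multiplying by the two volumes proves (12).

*The count.* Let $R_1=R\otimes\mathrm{Id}\otimes\mathrm{Id}$, define $R_2$ and $R_3$ similarly, and let $(e_j)$ be an orthonormal basis of the range of $R$. The map
$$g\mapsto\int\overline{e_j(\omega_1)}\,(\chi Jg)(\omega_1,\cdot,\cdot)\,d\omega_1$$
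is an integral operator. Its kernel has squared $L^2$ norm $\iiint|e_j(\omega_1)|^2\chi M$, which is at most $C$ by (12). Summing over $j$ gives the Hilbert–Schmidt bound
$$\|R_1\chi J\|_{HS}^2\le C\operatorname{rank}R. \tag{13}$$

Let $V'$ be the spectral subspace of the positive operator $J^*(\mathrm{Id}-R)^{\otimes3}J$ for the interval $[0,1/4]$. For every $g$,
$$\operatorname{dist}(g,V')\le2\|(\mathrm{Id}-R)^{\otimes3}Jg\|. \tag{14}$$
The $R_i$ are commuting projections, so $\mathrm{Id}-(\mathrm{Id}-R)^{\otimes3}\le R_1+R_2+R_3$. If $g\in V'$ is a unit vector, the symmetry of $Jg$ then gives $3/4\le3\|R_1Jg\|^2$. Together with (12), this implies $\|R_1\chi Jg\|\ge1/4$. By (13), we conclude that $\dim V'\le C\operatorname{rank}R$.

By Lemma 9, multiplication by $(p*p)/\sqrt{\rho_3}$ followed by the Fourier transform is a map of norm at most $C$. It sends $\sqrt{\rho_3}\,\hat\nu$ to $\phi*\nu$. Let $V$ consist of the real parts of the images of elements of $V'$. Then $\dim V\le2\dim V'$, and (14) proves the lemma. ∎

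#### 4.1.3 Proof of Lemma 11 (No cancellation)

Put
$$S(\omega)=\Big\|\int e^{i\omega\cdot t}\kappa_t^\perp\otimes\kappa_t^\perp\,d\mu(t)\Big\|^2=\int e^{i\omega\cdot(t-u)}\,d\Gamma(t,u).$$
With $Y$ as in (10), we have $\int S\rho=\|Y\|^2\le\|X_\nu\|^2$. By (8), $\rho\ge c\,\tau$, where $\tau(\omega)=\prod_j(1-|\omega_j|/b)_+$. The Fourier transform $\hat\tau$ is non-negative everywhere and at least $c$ on $[-1,1]^d$. Since both $S$ and $\Gamma$ are non-negative,
$$\|X_\nu\|^2\ge c\int S\tau=c\int\hat\tau(t-u)\,d\Gamma\ge c\sum_l\Gamma(I_l\times I_l).$$
Lemma 9 completes the proof. ∎

### 4.2 Proof of Theorems 4 and 5 (Error of the fits)

Dividing $x$, $y$ and $\Pi$ by $\eta$, we may assume that $\eta=1$. Let
$$\mathcal U=\{\Phi(x'-x):x'\ge0,\ \|x'\|_{TV}\le\Pi\},\qquad\mathcal U_r=\{u\in\mathcal U:\|u\|_2\le r\}.$$
The set $\mathcal U$ is compact and convex, and it contains $0$.

We first compare samples with images. For $f\in L^2$, let $\mathcal Sf=h^{d/2}(f_{\rm lo}(s_j))_{j\le m}$, with the frequency cut-off of Definition 3. The sampling theorem gives $\|\mathcal Sf\|_2\le\|f\|$. The Cauchy–Schwarz inequality in frequency gives $\|\mathcal Sf\|_\infty\le\Lambda^{-1/2}\|f\|$.

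For a feasible $x'$, put $\nu=x'-x$, $u=\Phi\nu$ and $f=h^{-d/2}\phi*\nu$. Then
$$\|u-\mathcal Sf\|_2\le\frac2{\sqrt m},\qquad\|f\|\le\|u\|_2+4. \tag{15}$$
Indeed, $\|\nu\|_{TV}\le2\Pi$, so $\|u-\mathcal Sf\|_2\le2\Pi\zeta_1$. The norm $\|f_{\rm lo}\|$ equals the $\ell_2$ norm of $\phi_{\rm lo}*\nu$ on $h\mathbb Z^d$, which is at most $\|u\|_2+2\Pi(\zeta_1+\zeta_2)$. Averaging over $t$ in the definition of $\zeta_1$ gives $h^{-d/2}\|\phi_{\rm hi}\|\le\zeta_1$, so $\|f_{\rm hi}\|\le2\Pi\zeta_1$. Adequacy now gives (15).

The following consequence of Theorem 2 is proved in Section 4.2.1.

**Lemma 12 (Gaussian width).** *If $g\sim\mathcal N(0,\mathrm{Id}_m)$ and $r\ge\sqrt D$, then $\mathbb E\sup_{u\in\mathcal U_r}\langle g,u\rangle\le Cr\sqrt D$.*

Write $\hat u=\Phi(\hat x-x)$.

*Least squares.* Let $Z=D^{-1/2}\sup_{u\in\mathcal U_{\sqrt D}}\langle w,u\rangle$. This is a $1$-Lipschitz function of the Gaussian vector $w$, so its variance is at most $1$. Lemma 12 and the convexity of $\mathcal U$ give
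$$\mathbb EZ^2\le CD,\qquad\langle w,u\rangle\le Z\max\{\|u\|_2,\sqrt D\}\quad\text{for all }u\in\mathcal U. \tag{16}$$
The vector $\hat u$ is the projection of $w$ onto $\mathcal U$, so $\|\hat u\|_2^2\le\langle w,\hat u\rangle$. Hence $\|\hat u\|_2\le\max\{Z,\sqrt D\}$ and $\mathbb E\|\hat u\|_2^2\le CD$. Theorem 5 follows from (15).

*The $\ell_1$ fit.* Let $r^2=AD'$, where $A$ is a large constant depending only on $d$. Consider the convex function
$$F(u)=\|w-u\|_1-\|w\|_1 .$$
It satisfies $F(0)=0$. Since $x$ is feasible, it also satisfies $F(\hat u)\le D'$.

We choose the constant in the hypothesis so that $\Lambda\ge(r+4)^2$. Then (15) gives $\|u\|_\infty\le3$ on $\mathcal U_r$. For $0\le a\le3$, assumption (6) gives
$$\mathbb E\big(|w_j-a|-|w_j|\big)=\int_0^a\big(1-2\mathbb P(w_j>s)\big)\,ds\ge\int_0^a\frac{\min\{s,1\}}2\,ds\ge\frac{a^2}{12}.$$
The case of negative $a$ is symmetric. Thus $\mathbb EF(u)\ge\|u\|_2^2/12$ on $\mathcal U_r$.

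Let $Z'=\sup_{\mathcal U_r}(\mathbb EF-F)$. The $j$th summand of $F$ is $1$-Lipschitz in $u_j$ and vanishes at $u_j=0$. Symmetrisation, the contraction principle and the comparison of Rademacher with Gaussian averages [25, Chapters 4–5] bound $\mathbb EZ'$ by a constant times the width in Lemma 12. For large $A$, this gives $\mathbb EZ'\le r^2/48$.

The $j$th summand lies in $[-|u_j|,|u_j|]$, and $\sum_ju_j^2\le r^2$. The functional Hoeffding inequality [25, Theorem 3.26] therefore gives
$$\mathbb P(Z'\ge\mathbb EZ'+s)\le e^{-s^2/(16r^2)}.$$
For large $A$, we obtain $Z'<r^2/24$ with probability at least $1-e^{-D'}$.

On this event, $F(u)>r^2/24\ge D'$ for every $u\in\mathcal U$ with $\|u\|_2=r$. If $\|\hat u\|_2\ge r$, convexity would give $F(r\hat u/\|\hat u\|_2)\le D'$, a contradiction. Hence, simultaneously for all $\hat x$ in the statement,
$$\|\hat u\|_2^2\le AD'\qquad\text{with probability at least }1-e^{-D'}. \tag{17}$$
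Theorem 4 follows from (15). ∎

#### 4.2.1 Proof of Lemma 12 (Gaussian width)

Let $G(f)=\langle g,\mathcal Sf\rangle$, which is a centred Gaussian variable of variance at most $\|f\|^2$. Put $\gamma=h^{-d/2}(\Pi-\|x\|_{TV})$, and absorb the factor $h^{-d/2}$ into $\nu$. By (15), up to an additive term $2$, it suffices to bound $\mathbb E\sup G(\phi*\nu)$ over the measures with
$$\nu\in\mathcal C(T,I),\qquad\nu(I)\le\gamma,\qquad\|\phi*\nu\|\le Cr .$$

We use the dual certificate
$$q(t)=\|P\kappa_t\|^2,$$
which takes values in $[0,1]$ and equals $1$ on $T$. Call a cube $I_l$ *near* if $q\ge1/2$ somewhere on it, and *far* otherwise. Split $\nu=\nu_{\rm near}+\nu_{\rm far}$ accordingly. The classification of the cubes depends only on $T$, and $\nu_{\rm far}\ge0$.

*The far part.* For a far cube, let $\beta_l=\nu(I_l)$. If $t$ and $u$ lie in such a cube, then
$$\langle\kappa^\perp_t,\kappa^\perp_u\rangle\ge\|\kappa_t^\perp\|^2-\|\kappa_t-\kappa_u\|\ge\tfrac14 .$$
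Lemma 11 therefore gives $\|\beta\|_2\le Cr$. Expanding $e^{i\omega\cdot t}$ on each cube and using (9) with $W=(p*p)^2$, we also obtain $\|\phi*\nu_{\rm far}\|\le Cr$.

By Lemma 9,
$$\Big|\int q\,d\nu\Big|=\Big|\operatorname{tr}\Big(P\int\kappa_t\kappa_t^*\,d\nu\Big)\Big|\le\sqrt k\,\Big(\int|\hat\nu|^2\rho_2\Big)^{1/2}\le C\sqrt k\,r .$$
The measure $(1-q)\nu$ is non-negative, so
$$\|\beta\|_1\le2\int(1-q)\,d\nu\le2\gamma+C\sqrt k\,r .$$

Let $Z_l=\sup_{t\in I_l}|G(\phi(\cdot-t))|$. By (9) with a single term, we can write $\phi(\cdot-t)=\sum_\alpha(t-\delta l)^\alpha\phi_{l,\alpha}$ for $t\in I_l$, where $\delta^{|\alpha|}\|\phi_{l,\alpha}\|\le C4^{-|\alpha|}$. Thus $Z_l\le\sum_\alpha\delta^{|\alpha|}|G(\phi_{l,\alpha})|$ has sub-Gaussian norm at most $C$. In particular, $\mathbb E(Z_l-\lambda)_+^2\le Ce^{-c\lambda^2}$ for all $\lambda\ge0$. Now
$$G(\phi*\nu_{\rm far})\le\sum_l\beta_lZ_l\le\lambda\|\beta\|_1+\|\beta\|_2\Big(\sum_l(Z_l-\lambda)_+^2\Big)^{1/2},$$
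where the sums run over the at most $CN$ far cubes that meet $I$. Hence
$$\mathbb E\sup G(\phi*\nu_{\rm far})\le C\lambda(\gamma+\sqrt k\,r)+Cr\big(Ne^{-c\lambda^2}\big)^{1/2}.$$
If $\gamma\ge N$, take $\lambda=0$. Otherwise $\bar k=k+\gamma$, and we take $c\lambda^2=\log(2+N/\bar k)$. Since $r\ge\sqrt D$, the right-hand side is at most $Cr\sqrt D$ in both cases.

*The near part.* The dual form of (9) with $\alpha=0$ and $W=\rho$ is $\sum_l|\langle e,\kappa_{\delta l}\rangle|^2\le C\|e\|^2$. It implies $\sum_lq(\delta l)\le Ck$. A near cube has $\sqrt{q(\delta l)}\ge1/\sqrt2-1/4$, so there are at most $Ck$ near cubes. Apply Theorem 2 with $K$ equal to their union. This gives spaces $V_n$ of dimension at most $Ckn^d$. Set $V_0=\{0\}$.

The function $f=\phi*\nu_{\rm near}$ has norm at most $Cr$, by the bound on $\phi*\nu_{\rm far}$. Let $f_n$ be its projection onto $V_n$. Then $f=\sum_{n\ge1}(f_n-f_{n-1})$, and the $n$th term lies in $V_n+V_{n-1}$ and has norm at most $C2^{-n}r$. The expected supremum of $G$ over the unit ball of a $j$-dimensional space is at most $\sqrt j$. Therefore
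$$\mathbb E\sup G(\phi*\nu_{\rm near})\le Cr\sum_{n\ge1}2^{-n}\sqrt{kn^d}\le Cr\sqrt k .$$
Adding the two parts proves the lemma. ∎

### 4.3 Proof of Theorem 6 (Number of recovered spikes)

We keep $\eta=1$. The set $\mathcal K=\Phi x+\mathcal U$ is the convex hull of $0$ and the vectors $\Pi\,\Phi\delta_t$, $t\in I$. Let $\Psi(u)=\sum_j\psi(u_j)$, where $\psi$ is smooth and $\psi''>0$, and let $\hat y(y)$ minimise $\Psi(y-\cdot)$ over $\mathcal K$. The minimiser is characterised by
$$\langle\nabla\Psi(y-\hat y),z-\hat y\rangle\le0\qquad\text{for all }z\in\mathcal K. \tag{18}$$

Adding (18) for two data vectors gives $\langle\Theta(\Delta y-\Delta\hat y),\Delta\hat y\rangle\ge0$. Here $\Delta y$ and $\Delta\hat y$ are the differences of the data and of the minimisers, and $\Theta$ is a positive diagonal matrix of divided differences of $\psi'$. Since $\mathcal K$ is compact, it follows that $\hat y$ is locally Lipschitz.

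At a point of differentiability, the Jacobian $\mathcal J$ satisfies $\langle\Theta(e-\mathcal Je),\mathcal Je\rangle\ge0$ for all $e$, with $\Theta=\nabla^2\Psi(y-\hat y)$. Applying this to the real and imaginary parts of an eigenvector shows that every eigenvalue $\lambda$ of $\mathcal J$ satisfies $\operatorname{Re}\lambda\ge|\lambda|^2\ge0$.

Let $\mathcal F$ be the face of $\mathcal K$ that contains $\hat y$ in its relative interior. The linear functional in (18) is constant on $\mathcal F$. For small $e$ parallel to $\mathcal F$, the point $\hat y+e$ therefore satisfies (18) with data $y+e$. Thus $\mathcal Je=e$, and $\operatorname{tr}\mathcal J\ge\dim\mathcal F$. By Carathéodory's theorem in $\mathcal F$, for almost every $y$ we can write $\hat y=\Phi\hat x$, where $\hat x$ is feasible and has at most $1+\operatorname{div}\hat y$ atoms.

The field $\hat u=\hat y-\Phi x$ is bounded and locally Lipschitz, with non-negative divergence. Gaussian integration by parts, justified by a cut-off and monotone convergence, together with (16), gives
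$$\mathbb E\operatorname{div}\hat y=\mathbb E\langle w,\hat u\rangle\le C\sqrt D\,\big(D+\mathbb E\|\hat u\|_2^2\big)^{1/2}. \tag{19}$$

For problem (4), take $\psi(s)=s^2/2$. Section 4.2 showed that $\mathbb E\|\hat u\|_2^2\le CD$, so (19) proves the claim.

For problem (3), take $\psi(s)=\sqrt{s^2+\epsilon^2}$ with $0<m\epsilon\le1/2$. The corresponding measure $\hat x_\epsilon$ solves (3) to within $m\epsilon$. Hence (17) applies for all $D'$ between $D$ and $D_1=D+4\log m$. We also always have $\|\hat u\|_2\le\|\hat u\|_1\le2\|w\|_1+1$. Integrating the tail up to $D_1$ and using the Cauchy–Schwarz inequality beyond it gives
$$\mathbb E\|\hat u\|_2^2\le CD+Cm^2e^{-D_1/2}\le CD .$$
So (19) is at most $CD$, uniformly in $\epsilon$.

Finally, let $\epsilon\to0$ along a sequence. For almost every $y$, choose a subsequence along which the number of atoms of $\hat x_\epsilon$ equals its lower limit and the locations and weights converge. The limit solves (3). Fatou's lemma gives $\mathbb E\hat k\le1+CD$, which proves the theorem. ∎

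## 5 Conclusion

Non-negativity reduces super-resolution to a problem of effective dimension $O(k+\sigma^{-d})$, uniformly over all arrangements of $k$ sources. With a tight mass bound, the $\ell_1$ and least squares fits attain the minimax rate without separation. The same effective dimension controls the number of spikes they return.

The proofs have three limitations. The oversampling $\Lambda\ge CD$ for the $\ell_1$ fit is used only to bound the error at individual samples, and a weaker condition may suffice. The constants grow rapidly with $d$. The ideal low-pass kernel is not of the form (2) and is not covered.

## References

1. S. Chrétien, A. Thompson, B. Toader. The dual approach to non-negative super-resolution: perturbation analysis and $\ell_1$ data fidelity. arXiv:2007.02708.
2. E. Candès, C. Fernandez-Granda. Towards a mathematical theory of super-resolution. *Comm. Pure Appl. Math.* 67, 2014.
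3. G. Tang, B. Bhaskar, B. Recht. Near minimax line spectral estimation. *IEEE Trans. Inform. Theory* 61, 2015.
4. C. Butucea, J.-F. Delmas, A. Dutfoy, C. Hardy. Off-the-grid learning of mixtures from a continuous dictionary. arXiv:2207.00171.
5. B. Bernstein, C. Fernandez-Granda. Deconvolution of point sources: a sampling theorem and robustness guarantees. *Comm. Pure Appl. Math.* 72, 2019.
6. G. Schiebinger, E. Robeva, B. Recht. Superresolution without separation. *Inf. Inference* 7, 2018.
7. A. Eftekhari, J. Tanner, A. Thompson, B. Toader, H. Tyagi. Sparse non-negative super-resolution – simplified and stabilised. *Appl. Comput. Harmon. Anal.* 50, 2021.
8. A. Eftekhari, T. Bendory, G. Tang. Stable super-resolution of images: theoretical study. *Inf. Inference* 10, 2021.
9. B. Kurmanbek, E. Robeva. Multivariate super-resolution without separation. arXiv:2210.09979.
10. V. Morgenshtern, E. Candès. Super-resolution of positive sources: the discrete setup. *SIAM J. Imaging Sci.* 9, 2016.
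11. Q. Denoyelle, V. Duval, G. Peyré. Support recovery for sparse super-resolution of positive measures. *J. Fourier Anal. Appl.* 23, 2017.
12. C. Poon, G. Peyré. Multi-dimensional sparse super-resolution. *SIAM J. Math. Anal.* 51, 2019.
13. S. Saha, A. Guntuboyina. On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Statist.* 48, 2020.
14. Y. Zhang, S. Volgushev. Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.
15. Y. Han, Y. Shen, Y. Wu. Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566.
16. N. Doss, Y. Wu, P. Yang, H. Zhou. Optimal estimation of high-dimensional location Gaussian mixtures. arXiv:2002.05818.
17. S. Kunis, T. Peter, T. Römer, U. von der Ohe. A multivariate generalization of Prony's method. *Linear Algebra Appl.* 490, 2016.
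18. C. Lech. Note on multiplicities of ideals. *Ark. Mat.* 4, 1960.
19. A. M. Macbeath. A theorem on non-homogeneous lattices. *Ann. of Math.* 56, 1952.
20. H. S. Shapiro. Majorant problems for Fourier coefficients. *Quart. J. Math.* 26, 1975.
21. M. Meyer, M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Ann. Statist.* 28, 2000.
22. C. Poon, G. Peyré. Degrees of freedom for off-the-grid sparse estimation. *Bernoulli* 28, 2022.
23. L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 2007.
24. A. Kim, R. Samworth. Global rates of convergence in log-concave density estimation. *Ann. Statist.* 44, 2016.
25. M. Wainwright. *High-Dimensional Statistics.* Cambridge University Press, 2019.
26. S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing.* Birkhäuser, 2013.
27. P. Kergin. A natural interpolation of $C^K$ functions. *J. Approx. Theory* 29, 1980.

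## Appendix A Proof of Proposition 7 (Optimality)

We use the normalisation $\sigma=\eta=1$ and the distance $h^{-d/2}\|\phi*(x-x')\|$. We construct $M\ge2$ admissible signals with
$$c\,k\log(2+N/k)\le\log M\le C_{k,\phi},$$
whose pairwise distances lie in $[cr,r]$, where $r^2=\frac14\log M$. Let $A$ be a large constant depending only on $d$.

Suppose first that $N\le Ak$. Fix $k$ distinct points of $I$. The signed measures of total mass zero on these points form a space of dimension $k-1$, on which our distance is Euclidean. By volume comparison, a ball of radius $r/2$ in this space contains $M=2^{k-1}$ points that are at least $r/4$ apart. Add mass $\Pi/k$ at each of the $k$ locations. The lower bound on $\Pi$ makes all the resulting measures non-negative.

Suppose now that $N>Ak$. Let $L=\lceil\pi/b\rceil$. The lattice $L\mathbb Z^d$ has $N'\ge N/L^d$ points in $I$. By (8) and Parseval's identity,
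$$\Big\|\phi*\sum_lc_l\delta_{Ll}\Big\|^2\asymp\sum_lc_l^2 .$$
Put $s=k-1$. There are $M\ge(N'/4s)^{s/2}$ subsets of these points, each of size $s$, whose pairwise intersections have fewer than $s/2$ elements [26, Lemma 10.12]. Give the points of each subset a common weight of order $h^{d/2}r/\sqrt s$, and place the remaining mass at the origin. This gives the required family.

By (15), the Kullback–Leibler divergence between the data distributions of any two members is at most $(r+2)^2/2\le r^2+4$. If $\log M\ge20$, Fano's inequality shows that every test errs with probability at least $1/2$ for some member. Otherwise the divergences are bounded by $9$, and the two-point bound gives an error probability of at least $e^{-9}/4$. In both cases, every estimator has expected squared distance at least $cr^2$ from some member. ∎

## Appendix B Proof of Proposition 8 (Locations and weights)

We use the original coordinates and put $\nu=\hat x-x$. For a small $\beta\in(0,1]$, set
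$$\xi(t)=(\sin\beta t^{(1)},\dots,\sin\beta t^{(d)}),\qquad g(t)=\prod_{j=1}^d\frac{\sin\beta t^{(j)}}{\beta t^{(j)}} .$$
Then $g>0$ on $I$, and $\xi$ is a diffeomorphism from $I$ onto a cube. For $|\alpha|\le2k$, the function $g\xi^\alpha$ belongs to $L^2$ and has spectrum in $|\omega|_\infty\le(2k+1)\beta$. Choose $\beta$ so that $p*p$ is bounded below there. The Cauchy–Schwarz inequality in frequency gives
$$\Big|\int g\xi^\alpha\,d\nu\Big|\le C_{k,\phi}\,\varepsilon,\qquad|\alpha|\le2k. \tag{20}$$

Write $\psi=g\,F(\xi)$. In the spirit of Kergin interpolation [27], apply the identity
$$F(\xi)=F(z)+\sum_j(\xi_j-z_j)\int_0^1\partial_jF\big(z+\theta(\xi-z)\big)\,d\theta$$
first to $F$ and then repeatedly to the resulting integrals, using each $z=\xi(t_i)$ twice. After $2k$ steps we have $F=F_0+F_1$. Here $F_0$ is a polynomial of degree less than $2k$ with coefficients bounded by $C_{k,\phi}\|\psi\|_{C^{2k}}$, and
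$$|F_1(\xi)|\le C_{k,\phi}\|\psi\|_{C^{2k}}\,Q(\xi),\qquad Q(\xi)=\prod_{i=1}^k|\xi-\xi(t_i)|^2 .$$
The polynomial $Q$ has degree $2k$ and bounded coefficients, and it vanishes on $\xi(T)$. Hence $\int gQ\,d|\nu|=\int gQ\,d\nu$, and (20) bounds the contributions of both $F_0$ and $F_1$. This proves the first claim. The other two follow by taking for $\psi$ the function $\chi_i$ and the coordinates of $(t-t_i)\chi_i$. ∎
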